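# Sharp Stability and Evaluation Complexity of Fréchet Means in a Nearly Euclidean Chart

Claude

*Autonomous unpublished manuscript*

**Abstract.** When distances have no closed form, a Fréchet mean must be computed from the metric tensor. The *GEORCE-FM* algorithm does this by optimizing the mean together with one geodesic per data point. We determine how far the accuracy of such methods can be improved, for metrics in a small $C^r$ ball around the Euclidean metric, with $r\ge2$, fixed dimension $d\ge2$, and data in the unit ball. For data with a Lipschitz density, changing a Riemannian metric by $\eta$ in the uniform norm moves the geodesics by $\eta^{1-1/r}$ in the worst case. The mean moves by only $\eta^{2-3/r}$ if $r<3$, and by $\eta\log(1/\eta)$ if $r\ge3$. For such data, the best deterministic error with $n$ evaluations of the metric is $n^{-(r-1)/d}$ for the mean and geodesics together, but $n^{-\min\{r,2r-3\}/d}$ for the mean alone. This gain disappears for Finsler metrics whose norm is $C^r$ jointly in position and direction. It also disappears for worst-case sets of $N$ points, where the best deterministic error is $\min\{N/n,n^{-1/d}\}^{r-1}$. All these rates are sharp up to constants.

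**Keywords:** Fréchet mean, Riemannian manifolds, Finsler manifolds, stability, lower bounds

## 1 Introduction

On a learned manifold, the metric is both inexact and expensive. It is estimated from data, and each evaluation may require the Jacobian of a neural network [1]. Both facts limit how well one can find the Fréchet mean of a distribution $P$,

$$\mu=\operatorname*{arg\,min}_y\int \mathrm{dist}^2(y,a)\,\mathrm dP(a).\tag{1}$$

Rygaard, Hauberg and Markvorsen [2] treat $\mu$ and the geodesics from $\mu$ to the data as one optimization problem. Their algorithm, *GEORCE-FM*, evaluates the metric at $T$ nodes on each of $N$ curves in every iteration, in both the Riemannian and the Finsler case. This raises three questions. Is the factor $N$ necessary? Is the mean as hard to compute as the geodesics? Is a Finsler mean as easy as a Riemannian one?

**In this paper**, we answer these questions for deterministic algorithms and nearly Euclidean metrics of smoothness $r\ge2$, counting evaluations of the metric as the cost. Table 1 gives the results for data with a Lipschitz density. The Riemannian mean is strictly easier than its geodesics exactly when $r>2$. Averaging over the data gains a full derivative when $r\ge3$. For $r<3$ we construct a metric in which the second-order deflections of the geodesics add up, and this produces the exponent $2r-3$. For worst-case data, the cost of accuracy $e$ is proportional to $N$ up to $N\asymp e^{-(d-1)/(r-1)}$ and then stops growing.

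| Quantity | Worst change when the metric changes by $\eta$ | Best error with $n$ evaluations |
|---|---|---|
| Mean and geodesics | $\eta^{1-1/r}$ | $n^{-(r-1)/d}$ |
| Riemannian mean, $2\le r<3$ | $\eta^{2-3/r}$ | $n^{-(2r-3)/d}$ |
| Riemannian mean, $r\ge3$ | $\eta\log(1/\eta)$ | $n^{-r/d}$ |
| Finsler mean | $\eta^{1-1/r}$ | $n^{-(r-1)/d}$ |

*Table 1. Sharp orders under Assumption 1. Both the upper and the lower bounds hold for every regular distribution.*

## 2 Background and related work

**A Finsler metric** $F$ on $\mathbb R^d$ is described by its Lagrangian $L=\frac12F^2$, which is smooth for $v\ne0$ and positively 2-homogeneous in $v$. The least energy $\int_0^1L(\gamma,\dot\gamma)\,\mathrm dt$ of a curve from $y$ to $a$ is $\frac12\mathrm{dist}^2(y,a)$. The metric is Riemannian if $L=\frac12v^\top G(x)v$. We write

$$\ell=L-\tfrac12|v|^2,\qquad \Omega=\mathbb R^d\times\{\tfrac12\le|v|\le2\},$$

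and take norms of Lagrangians over $\Omega$. The $C^r$ norm bounds the derivatives up to order $k=\lceil r\rceil-1$ and the $(r-k)$-Hölder constant of those of order $k$. The closed ball of radius $R$ about the origin is $B_R$.

**Assumption 1.** Fix an integer $d\ge2$, a real $r\ge2$, and $0<\varepsilon\le\varepsilon_0(d,r)$, where $\varepsilon_0$ is sufficiently small. Let $\mathcal F$ be the class of smooth Finsler metrics with $\|\ell\|_{C^r}\le\varepsilon$, and let $\mathcal R\subset\mathcal F$ consist of the Riemannian ones. All data distributions are supported in $B_1$. We call $P$ *regular* if it has a Lipschitz density $p$ on $\mathbb R^d$ and, as a normalization, Euclidean mean zero.

A sufficiently small ball in any smooth Riemannian manifold fits this setting after rescaling. Constants in $\lesssim$ and $\asymp$ may depend on $d,r,\varepsilon$ and, in statements about a regular distribution, on $P$.

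**The mean and the joint solution.** Under Assumption 1, the mean $\mu=\mu(L,P)$ and the minimizing geodesics $\gamma_a:[0,1]\to\mathbb R^d$ from $\mu$ to $a$ are unique (Lemma 6). We call $(\mu,(\gamma_a)_a)$ the *joint solution*. It solves the continuous problem that *GEORCE-FM* discretizes. We compare joint solutions by

$$|\mu-\tilde\mu|+\int\|\gamma_a-\tilde\gamma_a\|_\infty\,\mathrm dP(a).\tag{2}$$

**Stability.** The usual tool is quadratic growth of the objective in (1) [3, 4], which also underlies statistical convergence rates [5]. For a change of size $\eta$ in the metric it gives the bound $\eta^{1/2}$. Perturbing the geodesic equation gives $\eta^{1-1/r}$. We know of no earlier bound that improves on these.

Two classical ideas enter our proofs. The derivative of distance with respect to the metric is a ray transform, which becomes smoother when averaged over rays [6]. Also, a rapidly oscillating force can cause a steady second-order drift [7, §30].

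**Computation.** *GEORCE-FM* extends the geodesic solver *GEORCE* [8]. Convergence of discrete geodesics is studied in [9]. McPherson and Maggioni [10] give upper bounds for computing means on an unknown submanifold from local samples and ambient distances, which is a different access model.

Our model comes from information-based complexity [11]. From there we take two standard devices: hiding a perturbation between the evaluation points, and solving an instance consistent with the observed values. The closest sharp results we know are those of Kacewicz on boundary-value and initial-value problems [12, 13]. They concern one trajectory, so cancellation between trajectories with a common endpoint does not arise.

## 3 Stability of the mean

For $0<\eta\le\frac12$, define

$$\omega(\eta)=\begin{cases}\eta^{2-3/r},&2\le r<3,\\ \eta\log(1/\eta),&r\ge3,\end{cases}\qquad\qquad \beta=\min\{r,2r-3\}.$$

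**Theorem 1 (Stability).** *Under Assumption 1, let $P$ be regular. For all sufficiently small $\eta$,*

$$\sup\big\{|\mu(L,P)-\mu(\tilde L,P)|:\ L,\tilde L\in\mathcal R,\ \|L-\tilde L\|_\infty\le\eta\big\}\asymp\omega(\eta).$$

*The corresponding supremum of the distance (2) between joint solutions is $\asymp\eta^{1-1/r}$.*

*Proof.* See Appendix A.3 for the upper bounds and Appendix A.5 for the lower bounds. ∎

The exponents can be explained as follows. A perturbation of wavelength $\lambda$ may have amplitude $b\asymp\lambda^r$, and it deflects a geodesic by $b/\lambda$. For the mean, integration by parts against the density reduces this first-order effect to $b$, up to a logarithm.

The second-order effect need not cancel. Our example is the conformal metric $e^{2u}I$ with

$$u(x)=b\,\chi(x)\cos\Big(\frac{x_1}{\lambda|x|}+|x|+\psi\Big),\tag{3}$$

where $\chi$ is a cutoff and $\psi$ a phase. Its ridges nearly follow the rays from the unperturbed mean. The term $|x|$ twists them so that the second-order deflections have a common bias along the first axis. This moves the mean by $b^2/\lambda^3\asymp\lambda^{2r-3}$, which dominates $b$ exactly when $r<3$. At $r=2$, the example shows that the square-root bound is sharp even with bounded curvature and a smooth density.

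## 4 Evaluation complexity

An algorithm knows $P$ and chooses up to $n$ points $(x,v)$, deterministically and adaptively. At each point it receives $L$ and all its derivatives. In the Riemannian case this means $G(x)$ and all its derivatives. Other computation is free.

For a class $\mathcal C$, let $e_n^{\rm mean}(\mathcal C,P)$ be the infimum over algorithms of the worst-case error in $\mu$ over $\mathcal C$. Define $e_n^{\rm joint}(\mathcal C,P)$ in the same way, using (2).

**Theorem 2 (Regular data).** *Under Assumption 1, for every regular $P$ and all $n\ge1$,*

$$e_n^{\rm mean}(\mathcal R,P)\asymp n^{-\beta/d},\qquad e_n^{\rm joint}(\mathcal R,P)\asymp n^{-(r-1)/d}.$$

*Proof.* See Appendices A.3 and A.5. ∎

The following schemes attain these rates without evaluating derivatives. Put $C_1=\lceil r\rceil\sqrt{2d}$ and $\delta_j=2^{-j}/(2C_1)$.

> **Algorithm 1: mean and geodesics.** Input: $J$.
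>
> 1. Set $L_0=\frac12|v|^2$.
> 2. For $j=1,\dots,J$:
>    - Let $S_j$ be the set of points $(\gamma_a(t),\dot\gamma_a(t)/|\dot\gamma_a(t)|)$, $a\in\operatorname{supp}P$, on the nonconstant geodesics of the joint solution of $L_{j-1}$.
>    - Evaluate $L$ at all points of $\delta_j\mathbb Z^{2d}$ within $C_1\delta_j$ of $S_j$.
>    - Choose any $L_j\in\mathcal F$ with these values.
> 3. Return the joint solution of $L_J$.

> **Algorithm 2: Riemannian mean.** Input: $\lambda\le\frac12$.
>
> 1. Run Algorithm 1 with the first $J$ such that $\delta_J\le\lambda$. Call the resulting mean $z$.
> 2. For each $R\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $R\le10$, evaluate $G$ at all points of $\lambda\sqrt R\,\mathbb Z^d$ within $R+C_1\lambda\sqrt R$ of $z$.
> 3. Return the mean of any metric in $\mathcal R$ with these values.

The finer mesh near $z$ removes the logarithm of Theorem 1.

**Finite data sets.** We identify a data set with its empirical distribution $P_N$, and allow repeated points.

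**Theorem 3 (Worst-case data).** *Under Assumption 1, let $\mathcal C\in\{\mathcal R,\mathcal F\}$. Uniformly in $N\ge2$ and $n\ge1$,*

$$\sup_{P_N}e_n^{\rm mean}(\mathcal C,P_N)\asymp\sup_{P_N}e_n^{\rm joint}(\mathcal C,P_N)\asymp\min\{N/n,\ n^{-1/d}\}^{r-1}.$$

*Proof.* See Appendices A.3 and A.6. ∎

A method that makes $k$ passes over $T$ nodes on each of $N$ curves uses $n=kNT$ evaluations. If $N\le(kT)^{d-1}$, its worst-case error is therefore $\gtrsim(kT)^{-(r-1)}$. This applies to *GEORCE-FM*, with line-search trials counted as passes. It also applies to every deterministic modification, whatever its discretization or update rule.

Large samples from a regular distribution behave better than the worst case. Let $W_1$ denote the 1-Wasserstein distance.

**Corollary 4 (Large samples).** *Under Assumption 1, let $P$ be regular.*

1. *Fix $L,\tilde L\in\mathcal R$ with $\|L-\tilde L\|_\infty\le\eta$, where $\eta$ is sufficiently small. For an i.i.d. sample from $P$ of size $N\ge\eta^{-2/r}$,*
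$$\mathbb E|\mu(L,P_N)-\mu(\tilde L,P_N)|\lesssim\omega(\eta).$$
2. *There is $c>0$ such that $e_n^{\rm mean}(\mathcal R,P_N)\asymp n^{-\beta/d}$ for every data set with $W_1(P_N,P)\le cn^{-\beta/d}$.*

*Proof.* See Appendix A.3. ∎

## 5 Extension to Finsler manifolds

The integration by parts behind Theorem 1 uses that $L$ is quadratic in the velocity. A Finsler metric can instead oscillate in position and direction together, so that all geodesics leaving the mean meet the same phase.

**Theorem 5 (Finsler means).** *Under Assumption 1, let $P$ be regular. With $\mathcal F$ in place of $\mathcal R$, both suprema in Theorem 1 are $\asymp\eta^{1-1/r}$, and*

$$e_n^{\rm mean}(\mathcal F,P)\asymp e_n^{\rm joint}(\mathcal F,P)\asymp n^{-(r-1)/d}.$$

*The lower bounds already hold for reversible metrics, that is, those with $F(x,-v)=F(x,v)$.*

*Proof.* See Appendices A.3 and A.7. ∎

For example, when $r=3$, accuracy $e$ costs $\asymp e^{-d/3}$ evaluations for a Riemannian mean and $\asymp e^{-d/2}$ for a Finsler mean.

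## 6 Conclusion

We have determined the stability and the deterministic evaluation complexity of Fréchet means in a nearly Euclidean chart. For worst-case data, and over the Finsler class, recovering the geodesics along with the mean costs only a constant factor. For Riemannian metrics with $r>2$ and regular data, it costs a polynomial factor.

**Limitations.** The constants depend on the dimension. Algorithms 1 and 2 are optimal in evaluations, and we make no claim about their running time. The evaluation lower bounds do not cover randomized methods, including the mini-batch variant in [2]. The Finsler class bounds $F^2$ in $C^r$, and hence bounds the fundamental tensor only in $C^{r-2}$. Theorem 5 gives no lower bound for the smaller class of Randers metrics.

## Appendix A. Proofs and derivations

### A.1 Geodesics and means

We write $C_0$ for constants depending only on $d$ and $r$. By homogeneity, $\nabla\ell$ is bounded by $C_0\varepsilon$ and is $C_0\varepsilon$-Lipschitz on $\mathbb R^d\times B_5$.

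**Lemma 6.** *Let $L,\tilde L\in\mathcal F$ and $y,a\in B_2$.*

*(i) The energy has a unique minimizer $\gamma(t;y,a)$ from $y$ to $a$. The map $(y,a)\mapsto\dot\gamma-(a-y)\in C([0,1])$ is bounded by $C_0\varepsilon$ and is $C_0\varepsilon$-Lipschitz. In particular, $|\dot\gamma|\le5$ and $\gamma$ stays in $B_3$.*

*(ii) The gradient $g_L(y,a)=\nabla_y\frac12\mathrm{dist}^2(y,a)$ is*

$$g_L(y,a)=y-a+\int_0^1\big[(1-t)\partial_x\ell-\partial_v\ell\big](\gamma,\dot\gamma)\,\mathrm dt.\tag{4}$$

*(iii) The mean $\mu$ is unique and lies in $B_{3/2}$. With $\Phi_L(y)=\int g_L(y,a)\,\mathrm dP(a)$,*

$$\tfrac12|\Phi_L(y)|\le|y-\mu|\le2|\Phi_L(y)|.\tag{5}$$

*(iv) If $|\nabla(\tilde L-L)|\le\tau$ along $(\gamma,\dot\gamma)$, then $\|\tilde\gamma-\gamma\|_{C^1}+|g_{\tilde L}-g_L|\le C_0\tau$ at $(y,a)$. If the hypothesis holds for $y=\mu$ and all $a\in\operatorname{supp}P$, then*

$$\Delta(L,\tilde L):=|\mu-\tilde\mu|+\sup_{a\in\operatorname{supp}P}\|\gamma_a-\tilde\gamma_a\|_{C^1}\le C_0\tau.$$

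*Proof.* The metric is within a factor $1+C_0\varepsilon$ of the Euclidean one, so it is complete. By the Hopf–Rinow theorem [14], minimizers exist. They are constant-speed geodesics, and thus $|\dot\gamma|\le5$.

The Euler–Lagrange equation says that $\pi=\dot\gamma+\partial_v\ell$ satisfies $\dot\pi=\partial_x\ell$. Let $\Pi$ subtract from a function its average over $[0,1]$. Then

$$\dot\gamma=a-y+\Pi\Big[\int_0^t\partial_x\ell(\gamma,\dot\gamma)\,\mathrm ds-\partial_v\ell(\gamma,\dot\gamma)\Big],\qquad\gamma(t)=y+\int_0^t\dot\gamma\,\mathrm ds.\tag{6}$$

The term $\Pi[\cdots]$ is bounded by $C_0\varepsilon$ and is $C_0\varepsilon$-Lipschitz in $(y,\dot\gamma)$. So (6) is a contraction on the ball of radius 5 in $C([0,1])$. This proves (i).

Comparison with the curve $\gamma+(1-t)z$ gives

$$\tfrac12\mathrm{dist}^2(y+z,a)\le\tfrac12\mathrm{dist}^2(y,a)-\pi(0)\cdot z+O(|z|^2).$$

Since $\pi(0)$ is Lipschitz in $y$, exchanging $y$ and $y+z$ shows that $g_L=-\pi(0)$. Integrating $\pi(t)=\pi(0)+\int_0^t\partial_x\ell$ over $[0,1]$ gives (4).

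Comparison with the Euclidean objective places every minimizer of (1) within $C_0\sqrt\varepsilon$ of the Euclidean mean. Such a minimizer is a zero of $\Phi_L$. By (i) and (4), $\Phi_L(y)-y$ is $\frac12$-Lipschitz. This proves (iii).

In (iv), $\gamma$ solves equation (6) for $\tilde L$ up to an error $4\tau$. The contraction property and (4) give the first claim. In the second case we obtain $|\Phi_{\tilde L}(\mu)|\le C_0\tau$, and (5) and (i) finish the proof. ∎

**Lemma 7.** *Let $h$ have $C^r$ norm $\lesssim1$ on the ball of radius $C_1\delta$ about $z\in\mathbb R^D$, where $D\le2d$. If $|h|\lesssim\delta^r$ at the points of $\delta\mathbb Z^D$ in this ball, then $|h(z)|\lesssim\delta^r$ and $|\nabla h(z)|\lesssim\delta^{r-1}$.*

*Proof.* The ball contains a cubical block of $\lceil r\rceil^D$ lattice points. On this block, the Taylor polynomial of $h$ at $z$ of degree $\lceil r\rceil-1$ is $O(\delta^r)$. Tensor-product Lagrange interpolation recovers the polynomial from these values and gives both bounds. ∎

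### A.2 Cancellation in the Riemannian case

**Lemma 8.** *Let $P$ be regular, $L,\tilde L\in\mathcal R$, $y\in B_{3/2}$, $0<\lambda\le\frac12$ and $\alpha\in\{0,1\}$. Suppose $h=\tilde G-G$ satisfies*

$$|\nabla h(x)|\lesssim\lambda^{r-1},\qquad|h(x)|\lesssim\lambda^r(\lambda+|x-y|)^\alpha\qquad(x\in B_3).$$

*Then $|\Phi_{\tilde L}(y)-\Phi_L(y)|\lesssim\lambda^\beta$, with an additional factor $\log(1/\lambda)$ if $r\ge3$ and $\alpha=0$.*

*Proof.* Put $\sigma=\min\{r-2,1\}$, so that $\beta=r-1+\sigma$. In this proof, $C^\sigma$ means bounded when $\sigma=0$, and bounded and Lipschitz when $\sigma=1$.

The metrics $G_\tau=G+\tau h$, $0\le\tau\le1$, belong to $\mathcal R$. By the implicit function theorem applied to (6), their geodesics are smooth in $(\tau,y,a)$. Write $Y=\partial_y\gamma$ and $A=\partial_a\gamma$. All estimates below are uniform in $\tau$.

*Step 1: regularity in $a$.* Differentiating (6) gives

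$$\dot A=I+\mathcal S_a\dot A,\qquad \dot Y=-I+Z_a+\mathcal S_a\dot Y.$$

Here $\mathcal S_a$ is a linear operator on $C([0,1])$, and $Z_a$ comes from the initial value $Y(0)=I$. Both are linear in $\nabla^2\ell(\gamma,\dot\gamma)$ and have norm at most $C_0\varepsilon$.

Both are also $C^\sigma$ in $a$. Indeed, $\nabla^2\ell$ is $C^\sigma$ on $\mathbb R^d\times B_5$, and $(\gamma,\dot\gamma)$ is Lipschitz in $a$. By the Neumann series, $\dot A$ and $\dot Y$ have bounded $C^\sigma$ norms in $a$, and $|\dot A-I|\le\frac12$. Since $A(t)/t$ is the average of $\dot A$ over $[0,t]$,

$$|A|\lesssim t,\qquad\|A^{-1}\|_{C^\sigma}\lesssim1/t,\qquad\|Y\|_{C^\sigma}+\|\dot\gamma\|_{C^\sigma}+|\dot Y|\lesssim1.\tag{7}$$

*Step 2: variation of the gradient.* Since $\gamma$ is critical for the energy,

$$\partial_\tau\tfrac12\mathrm{dist}^2(y,a)=\tfrac12\int_0^1\dot\gamma^\top h(\gamma)\dot\gamma\,\mathrm dt.$$

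Let $Y_k$ be the $k$-th column of $Y$. Differentiating in $y_k$ gives

$$\partial_\tau g_k=\int_0^1\Big[\tfrac12\sum_{i,j}\dot\gamma_i\dot\gamma_j\,\nabla h_{ij}(\gamma)\cdot Y_k+\dot\gamma^\top h(\gamma)\dot Y_k\Big]\mathrm dt.$$

The last term is $O(\lambda^r)$. For fixed $i,j,k$, define

$$H_t(a)=h_{ij}(\gamma(t;y,a)),\qquad W_t(a)=\tfrac12p(a)\dot\gamma_i\dot\gamma_jA^{-1}Y_k.$$

By the chain rule, the $P$-integral of the $(i,j)$ term is $\int_0^1I_t\,\mathrm dt$, where $I_t=\int\nabla H_t\cdot W_t\,\mathrm da$. The field $W_t$ is supported in $B_1$. From (7) and $|\gamma(t)-y|\le5t$ we have, on $B_2$,

$$\|W_t\|_{C^\sigma}\lesssim1/t,\qquad|\nabla H_t|\lesssim t\lambda^{r-1},\qquad|H_t|\lesssim\lambda^r(\lambda+t)^\alpha.$$

*Step 3: integration by parts.* We always have $|I_t|\lesssim\lambda^{r-1}$, so the times $t\le\lambda$ contribute $O(\lambda^r)$. Now let $t>\lambda$.

If $\sigma=1$, integration by parts gives $|I_t|\lesssim\lambda^rt^{\alpha-1}$. Integrating over $[\lambda,1]$ gives the claim.

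If $\sigma<1$, let $W_t^q$ be the mollification of $W_t$ at scale $q=\lambda/t<1$. It is supported in the interior of $B_2$, and

$$|W_t-W_t^q|\lesssim q^\sigma/t,\qquad|\operatorname{div}W_t^q|\lesssim q^{\sigma-1}/t.$$

Integrating by parts in the term containing $W_t^q$ gives

$$|I_t|\lesssim\lambda^{r-1}q^\sigma+\lambda^rq^{\sigma-1}/t=2\lambda^\beta t^{-\sigma}.$$

This is integrable in $t$. Integrating over $\tau$ completes the proof. ∎

### A.3 Upper bounds

**Stability.** Suppose $\|L-\tilde L\|_\infty\le\eta=\lambda^r$. Lemma 7 gives $|\nabla(\tilde L-L)|\lesssim\lambda^{r-1}$ for $|v|=1$, and hence for $|v|\le5$. Lemma 6(iv) yields all the bounds $\eta^{1-1/r}$ in Theorems 1 and 5.

In the Riemannian case, polarization gives $|h|\lesssim\lambda^r$ and $|\nabla h|\lesssim\lambda^{r-1}$. Lemma 8 with $\alpha=0$ shows that

$$\sup_{y\in B_{3/2}}|\Phi_{\tilde L}(y)-\Phi_L(y)|\lesssim\omega(\eta).\tag{8}$$

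Taking $y=\mu(L,P)$ and applying (5) to $\tilde L$ proves the upper bound for the mean.

**Algorithm 1.** Let $P$ have at most $N$ support points, where $N=\infty$ is allowed. Put $\Delta_j=\Delta(L,L_j)$.

By Lemma 7 and homogeneity, $|\nabla(L_j-L)|\lesssim\delta_j^{r-1}$ along the geodesics of the joint solution of $L_{j-1}$. This gradient is $C_0\varepsilon$-Lipschitz, and the true geodesics are within $\Delta_{j-1}$ of those curves in $C^1$. Lemma 6(iv) gives

$$\Delta_j\le C\delta_j^{r-1}+C_0\varepsilon\Delta_{j-1}.$$

We have $\Delta_0\lesssim1$, and we may assume $C_0\varepsilon\le2^{-r}$. By induction, $\Delta_J\lesssim\delta_J^{r-1}$.

To count evaluations, use the variables $(x,\partial_vL_{j-1})$. For bounded $v$ this change of variables is bi-Lipschitz, and it turns the geodesic equation into a first-order system with Lipschitz right-hand side. By Grönwall's inequality, the position and direction of a geodesic leaving the mean are Lipschitz in its initial unit velocity and in time.

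Thus $S_j$ lies in a Lipschitz image of $\mathbb S^{d-1}\times[0,5]$, and also in a union of $N$ curves of bounded length. Step $j$ therefore uses $\lesssim\min\{N/\delta_j,\delta_j^{-d}\}$ evaluations. The sum over $j$ is bounded by a constant times its last term. Choosing $\delta_J$ comparable to a large multiple of $\min\{N/n,n^{-1/d}\}$ gives

$$e_n^{\rm joint}(\mathcal F,P)\lesssim\min\{N/n,n^{-1/d}\}^{r-1}.\tag{9}$$

If this choice would exceed $\delta_0$, take $J=0$. The bound (9) also applies to the other three errors.

**Algorithm 2.** The first step uses $O(\lambda^{-d})$ evaluations and gives $|z-\mu|\lesssim\lambda^{r-1}\le\lambda$. The second uses $\lesssim\sum_R(\sqrt R/\lambda)^d\lesssim\lambda^{-d}$ evaluations.

Let $h$ be the difference between the chosen and the true metric tensor. For $x\in B_3$, take the smallest listed $R$ with $R\ge|x-z|$. Then $R\lesssim\lambda+|x-\mu|$. Since $r\ge2$, Lemma 7 gives

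$$|h(x)|\lesssim\lambda^rR^{r/2}\lesssim\lambda^r(\lambda+|x-\mu|),\qquad|\nabla h(x)|\lesssim\lambda^{r-1}.$$

Lemma 8 with $\alpha=1$ and (5) bound the error by $O(\lambda^\beta)$. Take $\lambda\asymp n^{-1/d}$. For bounded $n$, returning $0$ suffices.

**Corollary 4.** Let $\lambda=\eta^{1/r}$ and $\Gamma=g_{\tilde L}-g_L$. By Lemma 6, $|\Gamma|\lesssim\lambda^{r-1}$ and $\Gamma$ is Lipschitz in $y$. Apply Hoeffding's inequality and a union bound on a $\lambda^r$-net of $B_{3/2}$. Since $N\ge\lambda^{-2}$,

$$\mathbb E\sup_{y\in B_{3/2}}\Big|\int\Gamma(y,a)\,\mathrm d(P_N-P)(a)\Big|\lesssim\lambda^r+\lambda^{r-1}\sqrt{\frac{\log(1/\lambda)}N}\lesssim\omega(\eta).$$

Part 1 follows from this, (8), and (5) applied to $P_N$.

Since $g_L$ is Lipschitz in $a$, (5) also gives $|\mu(L,P_N)-\mu(L,P)|\lesssim W_1(P_N,P)$, uniformly in $L$. The optimal errors for $P_N$ and $P$ therefore differ by $O(W_1(P_N,P))$. Part 2 follows from Theorem 2. ∎

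### A.4 Conformal perturbations

For a smooth function $u$, define

$$f(x,v)=|v|^2\nabla u(x)-2(v\cdot\nabla u(x))v,\qquad K(t,s)=\min\{t,s\}(1-\max\{t,s\}),$$

$$\Lambda(u)=\int\!\!\int_0^1(1-t)f(ta,a)\,\mathrm dt\,\mathrm dP,$$

$$Q(u)=-\int\!\!\int_0^1\!\!\int_0^1(1-t)K(t,s)\,\partial_xf(ta,a)f(sa,a)\,\mathrm ds\,\mathrm dt\,\mathrm dP.$$

Note that $\Lambda$ is linear in $u$.

**Lemma 9.** *Let $P$ have Euclidean mean zero. Let $0<\lambda\le1$ and $b=\kappa\lambda^r$. Suppose $u(0)=0$ and $|\nabla^ju|\le C_2b\lambda^{-j}$ for $0\le j\le\lceil r\rceil+1$. If $\kappa$ is small in terms of $C_2,d,r,\varepsilon$, then $G=e^{2u}I$ defines a metric in $\mathcal R$ with $\|\ell\|_\infty\lesssim b$, and for $a\in B_1$,*

$$\gamma(t;0,a)=ta-\int_0^1K(t,s)f(sa,a)\,\mathrm ds+O(b^2/\lambda^3),\tag{10}$$

$$\Phi_L(0)=\Lambda(u)+Q(u)+O\big((\lambda+\kappa)b^2/\lambda^3\big)=\Lambda(u)+O(b^2/\lambda^3).\tag{11}$$

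*The constants depend only on $C_2,d,r$.*

*Proof.* Interpolating the derivative bounds gives $\|u\|_{C^r}\lesssim\kappa$, which proves membership in $\mathcal R$.

The geodesic equation is $\ddot\gamma=f(\gamma,\dot\gamma)$. Hence $w=\gamma-ta$ satisfies

$$w(t)=-\int_0^1K(t,s)f(\gamma,\dot\gamma)\,\mathrm ds,\qquad\|w\|_{C^1}\lesssim b/\lambda.$$

Since $|\partial_xf|\lesssim b/\lambda^2$ and $|\partial_vf|\lesssim b/\lambda$, we obtain (10).

Because $G(0)=I$, we have $g_L(0,a)=-\dot\gamma(0)=-a+\int_0^1(1-t)f(\gamma,\dot\gamma)\,\mathrm dt$. Taylor's formula gives

$$f(\gamma,\dot\gamma)=f(ta,a)+\partial_xf(ta,a)w+O(b^2/\lambda^2+b^3/\lambda^5).$$

Substituting (10) for $w$ adds an error $O(b^3/\lambda^5)$. Now integrate against $P$, and use $b/\lambda^2\le\kappa$ and $|Q(u)|\lesssim b^2/\lambda^3$. ∎

**Hiding a perturbation.** Run a given algorithm on the Euclidean metric, and let $X$ be the set of positions $x$ at which it evaluates. Every metric that is Euclidean near $X$ produces the same run. The worst-case error is therefore at least half the distance between the solutions for these two metrics.

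For $\rho,\delta>0$, take the indicator of the complement of the $2\delta$-neighborhood of $X\cup B_\rho$, and mollify it at scale $\delta$. This gives a smooth *mask* $\chi:\mathbb R^d\to[0,1]$. It vanishes near $X\cup B_\rho$ and equals 1 at distance more than $3\delta$ from that set. It satisfies $|\nabla^j\chi|\lesssim\delta^{-j}$, independently of $X$.

For $a\ne0$ we use the notation

$$\theta(a)=\frac{a_1}{|a|},\qquad\xi(a)=|a|\nabla\theta(a)=e_1-\theta(a)\frac a{|a|},\qquad\chi_t=\chi(ta).$$

Then $a\cdot\xi=0$, $\ e_1\cdot\xi=|\xi|^2=1-\theta^2$, and $\nabla\theta(ta)=\xi/(t|a|)$.

### A.5 Lower bounds for regular data

Let $|X|\le n$, and use the mask with $\rho\le1$ and $\delta=\rho n^{-1/d}$. The set $\{\chi\ne1\}$ has volume $O(\rho^d)$. Since $p$ is bounded,

$$P\{a:\chi(ta)\ne1\}\le C\rho^d\qquad(\tfrac12\le t\le1),\tag{12}$$

with $C$ independent of $\rho$. For the stability bounds we take $X=\emptyset$ and any $\delta\le\rho$, so (12) still holds.

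We choose small constants $\rho,\nu,\kappa$, in this order. Constants in $O(\cdot)$ below may depend on $\rho$, but not on $\nu,\kappa,\delta$ or $X$. The mean for the Euclidean metric is $0$.

**The mean for $r<3$.** Put $\lambda=\nu\delta$ and $b=\kappa\lambda^r$, and define $u$ by (3). The functions $\theta$ and $|x|$ have bounded derivatives outside $B_\rho$, so Lemma 9 applies.

Write $\Theta_t=\theta(a)/\lambda+t|a|+\psi$ for the phase at $ta$. In the leading terms of $\nabla u$ and $\nabla^2u$, each derivative produces a factor $\nabla\theta/\lambda$. All other terms are smaller by a factor $O(\nu)$. Using $a\cdot\xi=0$, we get

$$f(sa,a)=-\frac b\lambda\Big(\frac{\chi_s\sin\Theta_s}{s}|a|\xi+O(\nu)\Big),\qquad
\partial_xf(ta,a)=-\frac b{\lambda^2}\Big(\frac{\chi_t\cos\Theta_t}{t^2}\xi\xi^\top+O(\nu)\Big).\tag{13}$$

The terms in parentheses are bounded, because $\chi_t=0$ for $t\le\rho$. It follows that

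$$e_1\cdot Q(u)=-\frac{b^2}{\lambda^3}\Big(\int|a||\xi|^4\iint\Big(\frac1t-1\Big)\frac{K(t,s)\chi_t\chi_s}{ts}\cos\Theta_t\sin\Theta_s\,\mathrm ds\,\mathrm dt\,\mathrm dP+O(\nu)\Big).$$

Now average over $\psi\in[0,2\pi]$. The average of $\Lambda(u)$ is zero. The average of $\cos\Theta_t\sin\Theta_s$ is $\frac12\sin((s-t)|a|)$, which is antisymmetric in $(s,t)$. We may therefore replace $1/t-1$ by its antisymmetric part $(s-t)/(2ts)$. By (11),

$$\frac1{2\pi}\int_0^{2\pi}e_1\cdot\Phi_L(0)\,\mathrm d\psi=-\frac{b^2}{4\lambda^3}\big(\mathcal J+O(\nu+\kappa)\big),$$

where

$$\mathcal J=\int|a||\xi|^4\iint\frac{K(t,s)\chi_t\chi_s}{t^2s^2}\,(s-t)\sin((s-t)|a|)\,\mathrm ds\,\mathrm dt\,\mathrm dP.$$

The integrand of $\mathcal J$ is nonnegative, since $|s-t||a|\le1$. Restrict it to $s,t\in[\frac12,1]$. Without the masks, the restricted integral is a positive constant, because $d\ge2$ and $P$ has a density. By (12), the masks remove at most $C\rho^d$. So $\mathcal J\ge c>0$ for small $\rho$.

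Choose $\nu$ and $\kappa$ small. By (5), some $\psi$ gives

$$|\mu|\gtrsim b^2/\lambda^3\asymp\delta^{2r-3}.$$

This proves the bound $n^{-(2r-3)/d}$. Taking $X=\emptyset$ and $b$ a small multiple of $\eta$ proves the bound $\eta^{2-3/r}$.

**The joint solution for $r\ge2$.** Use the same family $u$. By (10) and (13),

$$\gamma(\tfrac12;0,a)-\frac a2=\frac b\lambda\Big(|a|\xi\,U+O(\nu+\kappa)\Big),\qquad U=\int_0^1K(\tfrac12,s)\frac{\chi_s\sin\Theta_s}{s}\,\mathrm ds.$$

We have $|U|\ge U\sin\Theta_0$. The $\psi$-average of $\sin\Theta_s\sin\Theta_0$ is $\frac12\cos(s|a|)\ge\frac14$. Hence the $\psi$-average of $|U|$ is at least $\frac14\int_{1/2}^1K(\frac12,s)\chi_s\,\mathrm ds$. By (12), for small $\rho,\nu,\kappa$ there is a $\psi$ with

$$\int|\gamma(\tfrac12;0,a)-a/2|\,\mathrm dP\gtrsim b/\lambda.$$

By Lemma 6(i), the integrand is at most $|\gamma_a(\frac12)-a/2|+C_0|\mu|$. The joint solution is therefore at distance $\gtrsim\delta^{r-1}$ from the Euclidean one. This proves the bounds $n^{-(r-1)/d}$ and $\eta^{1-1/r}$.

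**Stability of the mean for $r\ge3$.** Fix a smooth nondecreasing function $\zeta$ that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. Put $\varphi_\lambda(x)=\theta(x)\zeta(|x|/\lambda)$, so that $|\nabla^j\varphi_\lambda|\lesssim\lambda^{-j}$. The field $f$ associated with $\varphi_\lambda$ is

$$f(ta,a)=\frac{\zeta(t|a|/\lambda)}t|a|\xi-\theta(a)\,a\,\frac{\mathrm d}{\mathrm dt}\zeta(t|a|/\lambda).$$

The second term contributes at most 1 to $|\Lambda|$. Thus

$$e_1\cdot\Lambda(\varphi_\lambda)\ge\int|a||\xi|^2\Big(\log\frac{|a|}{2\lambda}-1\Big)\mathrm dP-1\ge c\log(1/\lambda)-C.\tag{14}$$

Take $u=b\varphi_\lambda$ with $b=\kappa\lambda^r$. Since $r\ge3$, the last error term in (11) is $O(b)$. By (5), $|\mu|\gtrsim b\log(1/\lambda)$ for small $\lambda$. Taking $b$ a small multiple of $\eta$ proves the bound $\eta\log(1/\eta)$.

**Evaluations for the mean for $r\ge3$.** By (14), we can fix $\lambda_0$ such that $\varphi=\varphi_{\lambda_0}$ has $e_1\cdot\Lambda(\varphi)\ge2$.

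If a smooth function $w$ vanishes on $B_{\lambda_0}$, only times $t\ge\lambda_0$ contribute to $\Lambda(w)$. Write $\nabla w(ta)=t^{-1}\nabla_a[w(ta)]$ and integrate by parts in $a$. Since $p$ is Lipschitz, this gives $|\Lambda(w)|\le C\int_{B_1}|w|$, with $C$ depending only on $P$, $d$ and $\lambda_0$.

Apply this to $w=(1-\chi)\varphi$. For small $\rho$ we obtain $e_1\cdot\Lambda(\chi\varphi)\ge2-C\rho^d\ge1$. Now take $\lambda=\delta$, $b=\kappa\delta^r$ and $u=b\chi\varphi$. By (11), $e_1\cdot\Phi_L(0)\ge b(1-O(\kappa))$. Hence $|\mu|\gtrsim n^{-r/d}$.

This completes the proofs of Theorems 1 and 2. ∎

### A.6 Lower bound for $N$ points

By (9), it suffices to prove the lower bound for the Riemannian mean. Put

$$\delta_*=\min\{N/n,n^{-1/d}\},\qquad M=2\max\{1,\lfloor n\delta_*/2\rfloor\}.$$

Then $M\le N$, $n\delta_*\le2M$ and $M\le2\delta_*^{1-d}$. We can therefore choose unit vectors $z_1,\dots,z_M$ that are $c\delta_*$-separated, form antipodal pairs, and satisfy $|\theta(z_j)|\le\frac12$. Here $c=c(d)>0$.

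Place $\lfloor N/M\rfloor$ data points at each $z_j$ and the rest at the origin. The Euclidean mean is zero, and each $z_j$ has mass at least $1/(2M)$.

Given an algorithm, let $\lambda=\nu\delta_*$ and $b=\kappa\lambda^r$. Take its mask with $\rho=\frac18$ and $\delta=\lambda$. Fix a smooth function $\phi$ supported in $B_1$ with $\phi(x)=x_1$ near $0$, and set

$$u(x)=b\,\chi(x)\sum_{j=1}^M\phi\Big(\frac{x/|x|-z_j}\lambda\Big).$$

For small $\nu$ the summands have disjoint supports, so Lemma 9 applies with $C_2$ independent of $N$ and $n$. On the $j$-th ray,

$$f(tz_j,z_j)=\frac b\lambda\,\frac{\chi(tz_j)}t\,\xi(z_j),\qquad e_1\cdot\xi(z_j)\ge\tfrac34.$$

The segments $\{tz_j:\frac12\le t\le\frac34\}$ have total length $M/4$ and are at least $c\delta_*/2$ apart. For small $\nu$ they avoid $B_{\rho+3\lambda}$, and a ball of radius $3\lambda$ meets at most one of them. So $\chi\ne1$ on a part of these segments of total length at most $6n\lambda\le12\nu M\le M/8$.

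It follows that $e_1\cdot\Lambda(u)\ge c'b/\lambda$ for an absolute constant $c'>0$. The last error term in (11) is $O(\kappa b/\lambda)$. For small $\kappa$, (5) gives $|\mu|\gtrsim b/\lambda\asymp\delta_*^{r-1}$. This proves Theorem 3. ∎

### A.7 Lower bound for Finsler means

Take the mask of Appendix A.5, put $\lambda=\delta$ and $b=\kappa\lambda^r$, and define

$$\ell(x,v)=b\,\chi(x)\,\theta(x)\,|v|^2\sin\frac{\theta(v)^2-\theta(x)^2}\lambda.$$

This function is even and 2-homogeneous in $v$, and $|\nabla^j\ell|\lesssim b\lambda^{-j}$ on $\Omega$. For small $\kappa$ it defines a reversible metric in $\mathcal F$ that is Euclidean near $X$.

At $(x,v)=(ta,a)$ the argument of the sine vanishes. Hence

$$\partial_v\ell(ta,a)=\frac{2b}\lambda\chi_t\,\theta(a)^2|a|\xi,\qquad\partial_x\ell(ta,a)=-\frac1t\,\partial_v\ell(ta,a).$$

By Lemma 6(iv), the geodesic from $0$ to $a$ is within $O(b/\lambda)$ of $t\mapsto ta$ in $C^1$. Moreover, $\nabla\ell$ is $O(b/\lambda^2)$-Lipschitz for $|v|\le5$. Formula (4) therefore gives

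$$e_1\cdot\Phi_L(0)=-\frac{2b}\lambda\Big(\int\theta^2|a||\xi|^2\int_0^1\frac{\chi_t}t\,\mathrm dt\,\mathrm dP+O(\kappa)\Big).$$

By (12), the integral is bounded below by a positive constant for small $\rho$. For small $\kappa$, (5) gives $|\mu|\gtrsim\lambda^{r-1}$. This proves the bound $n^{-(r-1)/d}$. Taking $X=\emptyset$ and $b$ a small multiple of $\eta$ proves the bound $\eta^{1-1/r}$.

The distance (2) dominates the distance between the means, so both bounds also hold for the joint solution. Together with Appendix A.3, this proves Theorem 5. ∎
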